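\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\la{\langle}
\def\ra{\rangle}
\def\Tr{\mathrm{Tr}\,}
\def\C{\mathcal{C}}
\def\off{\mathrm{off}}

\title{Level curvature distribution for two uncoupled Gaussian subsystems\\
by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a Hamiltonian whose two diagonal blocks are independent GOE or GUE
matrices, perturbed by an independent Gaussian matrix of the same symmetry
class. Erg\"un and Fyodorov found that, for large blocks, the curvature of a
level in the bulk follows the convolution of a Zakrzewski-Delande law and a
Cauchy-Lorentz law. We give a short proof which treats both laws and both
symmetry classes at once. It shows that a single phase becomes uniformly
distributed, because an explicit flow rotates it at almost constant speed while
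almost preserving the relevant measure. No ratio of characteristic polynomials
is evaluated. The only asymptotic information needed about the spectrum is the
global semicircle law with its large deviation bound. The curvature densities
converge in $L^1$ at every fixed energy inside the bulk.
\end{abstract}

\maketitle

%************************************************************
\section{Introduction}

The energy levels of a chaotic quantum system move when an external parameter
is varied, and the statistics of this motion are well modelled by random
matrices. The Gaussian Orthogonal Ensemble (GOE, $\beta=1$) applies in the
presence of time reversal invariance, and the Gaussian Unitary Ensemble (GUE,
$\beta=2$) in its absence. A basic characteristic of the motion is the curvature
of a level. Gaspard and co-workers \cite{Gasp} related its large values to level
repulsion. Zakrzewski and Delande \cite{ZD} then proposed that the rescaled
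curvature $\kappa$ has a density proportional to $(1+\kappa^2)^{-1-\beta/2}$,
which was confirmed by von Oppen \cite{Oppen} and by Fyodorov and Sommers
\cite{FS}.

Erg\"un and Fyodorov \cite{EF}, motivated by experiments on quartz blocks, asked
what happens when the spectrum consists of two independent sequences and the
perturbation mixes them. The curvature is then a sum of two terms. They showed
that the term coming from the level's own sequence has the Zakrzewski-Delande
distribution, and the other term a Cauchy-Lorentz distribution. Their derivation
requires four averages of ratios of determinants, one for each term and each
$\beta$. Three are found by Grassmann integration and the saddle point method.
The fourth contains the modulus of a GOE determinant as well as square roots,
and is quoted from \cite{Oppen,FS}.

Several other routes to parts of this result are known. For $\beta=2$, Fyodorov
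\cite{F11} obtained the Zakrzewski-Delande law from exact determinantal formulas
and the asymptotics of Hermite polynomials and their Cauchy transforms. For
$\beta=1$, Fyodorov and Nock \cite{FN} recovered it from a supersymmetric
evaluation of half-integer powers of characteristic polynomials. The Cauchy law
of a resolvent element, and its equivalence to a uniform scattering phase, go
back to Mello and Brouwer \cite{Mello}. Aizenman and Warzel \cite{AW} explained
it by analyticity, see also \cite{BP}. Their argument is very short when the
energy is averaged. At a fixed energy it goes through the microscopic limit of
the spectrum, and it does not give the Zakrzewski-Delande law. Recently Bourgade
and Huang \cite{BH} and Riabov \cite{Riabov} characterized the microscopic
limits themselves by loop equations, using local laws and uniqueness theorems
for systems of differential equations. The latter work includes the spectrum as
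seen from one of its levels.

In the present paper all four averages are replaced by one statement: a certain
phase is asymptotically uniform. We prove it from a single integration by parts
formula, applied to two test functions. This gives the result of \cite{EF} for
$\beta=1,2$ at each fixed bulk energy, with convergence of the densities in
$L^1$.

The reduction to a determinant-weighted ensemble is taken from
\cite{Oppen,FS,EF}. Identifying a law by integration by parts is Stein's method
\cite{Stein}, and deforming a matrix by a function of itself is the usual source
of loop equations \cite{Joh}. A deformation vanishing at the marked energy also
appears in \cite{Riabov}. Our logarithmic cutoff is the Mermin-Wagner device
\cite{MW}; for its use in log-gases see \cite{Leble}. The ingredient for which
we know no earlier source is the flow (\ref{flow}) below, although it resembles
the Toda flow and the Nos\'e-Hoover thermostat \cite{Moser}.

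Section \ref{sec:gen} states the result and reduces it to the distribution of
the phase, which is found in Sec.~\ref{sec:phase}. The explicit formulas are
then read off, first for complex Hermitian and next for real symmetric matrices.

%************************************************************
\section{General relations}
\label{sec:gen}

The model of \cite{EF} is
\be\label{model}
{\cal H}(\varepsilon)=\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix}
+\varepsilon\begin{pmatrix}J_1&V\\V^\dag&J_2\end{pmatrix}.
\ee
The five $N\times N$ matrices $H_1,H_2,J_1,J_2,V$ are independent, with real
entries for $\beta=1$ and complex entries for $\beta=2$. The matrices $H_p$ and
$J_p$ are self-adjoint, and the densities are proportional to
\be\label{dens}
e^{-\frac{N}{2\beta\sigma^2}\Tr H_p^2},\qquad
e^{-\frac{N}{2\beta\sigma_1^2}\Tr J_p^2},\qquad
e^{-\frac{N}{2\sigma_2^2}\Tr V^\dag V}.
\ee
We allow $\sigma_1=0$ or $\sigma_2=0$, meaning that the corresponding blocks
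vanish. Put
\[
a=\frac{\beta\sigma}{\sqrt2},\qquad w_d=\frac{\beta^2\sigma_1^2}{2},\qquad
w_\off=\beta\sigma_2^2 .
\]
The off-diagonal entries of $H_p$, $J_p$ and $V$ then have mean square moduli
$a^2/N$, $w_d/N$ and $w_\off/N$. The limiting eigenvalue density of $H_p$ is
$\rho(\lambda)=\sqrt{4a^2-\lambda^2}/(2\pi a^2)$.

Let $\lambda_k^{(p)}$ and ${\bf v}_{kp}$ be the eigenvalues and orthonormal
eigenvectors of $H_p$, labelled in random order. As in the formulas of
\cite{EF}, the curvature of the level $\lambda_i^{(1)}$ is the coefficient of
$\varepsilon^2$ in its perturbation series:
\be\label{curv}
\C=\sum_{k\ne i}\frac{|{\bf v}_{k1}^\dag J_1{\bf v}_{i1}|^2}
{\lambda_i^{(1)}-\lambda_k^{(1)}}
+\sum_{k=1}^N\frac{|{\bf v}_{i1}^\dag V{\bf v}_{k2}|^2}
{\lambda_i^{(1)}-\lambda_k^{(2)}} .
\ee
We write ${\cal P}_N(\C)$ for its density given $\lambda_i^{(1)}=\lambda$. The
conditioning is defined for every $\lambda$ by the continuous joint density of
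the eigenvalues. Finally, let
\be\label{ps}
p_s(\kappa)=\frac{c_s}{(1+\kappa^2)^{1+s/2}},\qquad
c_0=\frac1\pi,\quad c_1=\frac12,\quad c_2=\frac2\pi .
\ee
Thus $p_0$ is the Cauchy-Lorentz density and $p_\beta$ is the Zakrzewski-Delande
density.

\medskip\noindent
{\bf Theorem.} {\it Fix $\beta\in\{1,2\}$, $\sigma>0$, $\sigma_1,\sigma_2\ge0$
not both zero, and $|\lambda|<2a$. As $N\to\infty$, ${\cal P}_N$ converges in
$L^1(\mathbb R)$ to the density ${\cal P}$ of
\be\label{main}
\C_0+\Gamma_d\,\kappa_\beta+\Gamma_\off\,\kappa_0 ,
\ee
where $\kappa_\beta$ and $\kappa_0$ are independent with densities $p_\beta$ and
$p_0$, and}
\[
\C_0=\frac{\lambda(w_d+w_\off)}{2a^2},\qquad
\Gamma_d=\pi\rho(\lambda)w_d,\qquad \Gamma_\off=\pi\rho(\lambda)w_\off .
\]

The two sums in Eq.~(\ref{curv}) are instances of one object. Let $n$ be $N-1$
or $N$. Let $H$ be a self-adjoint $n\times n$ matrix and $g$ an $n$-component
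vector, real or complex according to $\beta$, with joint density proportional to
$e^{-W}$, where
\be\label{W}
W=\frac{\beta N}{4}\Tr H^2+\frac{\beta N}{2}\,g^\dag g .
\ee
We denote this Gaussian average by $\la\cdots\ra$. Let $x_k$ be the eigenvalues
of $H$ and $g_k$ the components of $g$ in an eigenbasis. Given $H$, the $g_k$
are independent centred Gaussians with mean square modulus $1/N$. Set
\[
E=\lambda/a,\qquad \gamma=\sqrt{1-E^2/4}=\pi a\rho(\lambda)>0,
\]
\be\label{DY}
D=\det(E-H),\qquad Y=g^\dag(E-H)^{-1}g=\sum_k\frac{|g_k|^2}{E-x_k}.
\ee

The laws of $J_1$ and $V$ are invariant under orthogonal or unitary changes of
basis. Hence, given $H_1$ and $H_2$, the matrix elements in Eq.~(\ref{curv}) are
independent copies of $\sqrt{w_d}\,g_k$ and $\sqrt{w_\off}\,g_k$. The
eigenvalues of $H_p/a$ have joint density proportional to
$\prod_{j<k}|x_j-x_k|^\beta\prod_k e^{-\beta Nx_k^2/4}$. Fixing one of them at
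$E$ leaves the same density for the other $N-1$, multiplied by $|D|^\beta$.
Therefore, in distribution,
\be\label{split}
\C=(w_dY_1+w_\off Y_2)/a ,
\ee
with $Y_1$ and $Y_2$ independent. Each has the law of $Y$ under the Gaussian
measure weighted by $|D|^s$, where $(n,s)=(N-1,\beta)$ for $Y_1$ and
$(n,s)=(N,0)$ for $Y_2$.

We now combine $D$ and $Y$ into one complex number,
\be\label{Z}
Z=D\,(Y-E/2+i\gamma)=|Z|e^{i\theta}.
\ee
By Cramer's rule $Z$ is a polynomial in the real coordinates of $(H,g)$, of
total degree $n+1$ and of degree two in $g$. It is nonzero almost surely, and
\be\label{cot}
Y=E/2+\gamma\cot\theta,\qquad |D|=|Z|\,|\sin\theta|/\gamma .
\ee
Define the weighted average $\la F\ra_s=\la|Z|^sF\ra/\la|Z|^s\ra$.

\medskip\noindent
{\bf Proposition.} {\it Fix $\beta\in\{1,2\}$, $s\in\{0,1,2\}$ and $|E|<2$, and
let $n\in\{N-1,N\}$. As $N\to\infty$, the law of $\theta$ under
$\la\cdots\ra_s$ converges in total variation to the uniform law on the circle.}
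\medskip

The Theorem follows directly. By Eq.~(\ref{cot}) and the Proposition, uniformly
over measurable $f$ with $|f|\le1$,
\be\label{law}
\frac{\la|D|^sf(Y)\ra}{\la|D|^s\ra}
=\frac{\la|\sin\theta|^sf(E/2+\gamma\cot\theta)\ra_s}{\la|\sin\theta|^s\ra_s}
\longrightarrow\int f(E/2+\gamma\kappa)\,p_s(\kappa)\,d\kappa ,
\ee
because $\kappa=\cot\theta$ turns $|\sin\theta|^s|d\theta|$ into
$(1+\kappa^2)^{-1-s/2}|d\kappa|$. Convergence in total variation passes to the
independent pair $(Y_1,Y_2)$ and then to the sum (\ref{split}), whose limit is
(\ref{main}). For densities this is convergence in $L^1$.

%************************************************************
\section{Distribution of the phase: $\beta=1,2$}
\label{sec:phase}

Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Let
$\mu=n^{-1}\sum_k\delta_{x_k}$, and let $\nu$ be the semicircle law, with
density $\sqrt{4-x^2}/(2\pi)\le1/\pi$. The principal value of
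$\int d\nu(y)/(x-y)$ is $x/2$ for $|x|<2$, so for smooth $f$
\be\label{sc}
\iint f[x,y]\,d\nu(x)d\nu(y)=\int xf(x)\,d\nu(x).
\ee

\medskip\noindent
{\it Self-averaging.} We first check that the weight $|Z|^s$ does not affect two
laws of large numbers. We use the following standard facts.

(i) A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies
$\|P\|_{L^4}\le3^{d/2}\|P\|_{L^2}$ \cite{Janson}. The case of complex
coefficients follows from the real one by the triangle inequality for
$(\mathrm{Re}\,P)^2+(\mathrm{Im}\,P)^2$ in $L^2$.

(ii) For each weak neighbourhood of $\nu$ there is $c>0$ such that, for large
$N$, the Gaussian probability that $\mu$ lies outside it is at most $e^{-cN^2}$
\cite{BG}. For $n=N-1$ our eigenvalues differ from the standard ones by the
factor $\sqrt{n/N}\to1$, which does not affect this statement.

Fact (i) and H\"older's inequality
$\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$ give
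$\|P\|_{L^4}\le6^d\|P\|_{L^1}$. By the Cauchy-Schwarz inequality, for
$s\in\{0,1,2\}$ and $F\ge0$,
\be\label{hyp}
\la|P|^sF\ra\le\|P\|_{L^4}^s\la F^2\ra^{1/2}
\le36^d\,\la|P|^s\ra\,\la F^2\ra^{1/2}.
\ee
With $P=Z$, the event in (ii) has weighted probability at most
$36^{n+1}e^{-cN^2/2}$. Hence
\be\label{lln1}
\mu\to\nu\quad\mbox{weakly, in probability under }\la\cdots\ra_s .
\ee
Next let $S=\sum_kb_k(|g_k|^2-1/N)$, where the $b_k$ are real functions of $H$,
bounded uniformly in $k$ and $N$. At fixed $H$ this is a sum of independent
centred terms with $L^4$ norms $O(1/N)$, so its fourth moment is $O(N^{-2})$.
Apply (\ref{hyp}) to the average over $g$ alone, with $P=Z$, $d=2$ and $F=S^2$,
and then average over $H$. The result is
\be\label{lln2}
\Big\la\Big(\sum_kb_k\big(|g_k|^2-1/N\big)\Big)^2\Big\ra_s=O(1/N).
\ee

\medskip\noindent
{\it The flow.} Fix $R\ge3$ and define
\be\label{h}
h(x)=\frac1{\ln R}\int_1^R\cos\big(\xi(x-E)\big)\,\frac{d\xi}{\xi}.
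\ee
Then $h(E)=1$, $h'(E)=0$, and $h$ is bounded together with each of its
derivatives. Consequently $(1-h(x))/(E-x)^2$ is bounded, as are $h[x,y]$ and its
derivatives. So is $xh'(x)$, since
$(x-E)h'(x)=[\cos R(x-E)-\cos(x-E)]/\ln R$. Plancherel's formula gives
\be\label{small}
\int h^2dx=\frac{\pi}{\ln^2R}\int_1^R\frac{d\xi}{\xi^2}\le\frac{\pi}{\ln^2R},
\qquad
\iint h[x,y]^2dx\,dy=\frac{2\pi^2}{\ln R}.
\ee
For the second equality put $y=x+t$ and use
$\int|e^{i\xi t}-1|^2t^{-2}dt=2\pi|\xi|$. Constants in $O(\cdot)$ may depend on
$R$, which stays fixed until the last step.

Let a dot denote differentiation along the smooth vector field
\be\label{flow}
\dot H=gg^\dag-\frac{1-h(H)}{N},\qquad \dot g=-\frac12Hg .
\ee
As the next formulas show, the field with $h=0$ preserves the Gaussian measure
exactly. The purpose of $h$ is to switch off the drift $-1/N$ at the energy $E$,
where $Y$ is singular. Equation (\ref{small}) will make the cost of this small.

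In $\dot W$ the two terms containing $g^\dag Hg$ cancel, which leaves
$\dot W=\frac\beta2\Tr[Hh(H)-H]$. In an eigenbasis of $H$, the differential of
$H\mapsto h(H)$ multiplies the entry $(j,k)$ by $h[x_j,x_k]$. Each off-diagonal
entry, and each component of $g$, consists of $\beta$ real coordinates. The
divergence of (\ref{flow}) is therefore
\[
\frac1N\sum_kh'(x_k)+\frac\beta N\sum_{j<k}h[x_j,x_k]-\frac\beta2\Tr H .
\]
Let $A$ be $\dot W$ minus this divergence. Integration by parts gives
\be\label{ibp}
\la\dot F\ra=\la AF\ra,\qquad
A=\frac\beta2\sum_kx_kh(x_k)-\frac\beta N\sum_{j<k}h[x_j,x_k]
-\frac1N\sum_kh'(x_k),
\ee
for every locally Lipschitz $F$ such that $F$ and $\dot F$ grow at most
polynomially.

\medskip\noindent
{\it Rotation of $Z$.} Put $G=(E-H)^{-1}$. From $\dot D=-D\,\Tr G\dot H$,
$\dot G=G\dot HG$ and $HG=EG-1$ we find
\be\label{ric}
\dot D/D=U-Y,\qquad \dot Y=Y^2-EY+1+q,
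\ee
where
\[
U=\frac1N\sum_kh[E,x_k],\qquad
q=g^\dag g-1-\frac1N\sum_k\frac{1-h(x_k)}{(E-x_k)^2}\,|g_k|^2 .
\]
Since $Y^2-EY+1=(Y-E/2+i\gamma)(Y-E/2-i\gamma)$, the singular term $Y$ cancels
from the logarithmic derivative of $Z$:
\be\label{rot}
\frac{\dot Z}{Z}=U-\frac E2-i\gamma+\eta,\qquad
\eta=\frac{q}{Y-E/2+i\gamma}.
\ee
Here $|\eta|\le|q|/\gamma$ and $q=g^\dag g-1+O(g^\dag g/N)$. Taking the
imaginary part, and using (\ref{lln2}) with $b_k=1$, we obtain
\be\label{speed}
\dot\theta=-\gamma+\mathrm{Im}\,\eta,\qquad \la|\eta|^2\ra_s=O(1/N).
\ee
The real part of (\ref{rot}) gives the derivative of the weight. Replacing $F$
by $|Z|^sF$ in (\ref{ibp}) thus yields
\be\label{key}
\la\dot F\ra_s=\big\la(B-s\,\mathrm{Re}\,\eta)F\big\ra_s,\qquad
B=A-s(U-E/2).
\ee

We shall use (\ref{key}) for $F=B$, and for $F=\phi(\theta)$ with $\phi$
periodic and $C^1$. The function $B$ is symmetric in the $x_k$ with bounded
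gradient, so it is Lipschitz in $H$. To handle the zeros of $Z$, apply
(\ref{ibp}) to the locally Lipschitz function $\chi|Z|^sF$, where
$\chi=|Z|^2/(|Z|^2+t)$, and let $t\downarrow0$. Dominated convergence applies
because $\dot\chi=2\chi(1-\chi)\,\mathrm{Re}(\dot Z/Z)$ and
$\dot Z/Z=O(1+g^\dag g)$.

\medskip\noindent
{\it First test function: $F=B$.} This choice shows that $B$ is small. First
order perturbation theory gives $\dot x_k=|g_k|^2-1/N+h(x_k)/N$ almost surely.
Hence
\be\label{Bdot}
\dot B=\sum_kb_k\big(|g_k|^2-1/N\big)+\frac1N\sum_kb_kh(x_k),
\ee
where
\[
b_k=\frac{\partial B}{\partial x_k}
=\Big[\frac\beta2(xh)'(x)-\beta\int\partial_xh[x,y]\,d\mu(y)\Big]_{x=x_k}
+O(1/N)
\]
is uniformly bounded. The average of the first sum in (\ref{Bdot}) tends to zero
by (\ref{lln2}). In the second we symmetrize in $x$ and $y$, using
\[
\big(h(x)\partial_x+h(y)\partial_y\big)h[x,y]=(hh')[x,y]-h[x,y]^2 .
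\]
Up to $O(1/N)$, that sum becomes
\[
\frac\beta2\int(h^2+xhh')\,d\mu
+\frac\beta2\iint\big(h[x,y]^2-(hh')[x,y]\big)\,d\mu(x)d\mu(y).
\]
The integrands are bounded and continuous, so by (\ref{lln1}) we may replace
$\mu$ with $\nu$ in the limit of the average. The terms containing $hh'$ then
cancel by (\ref{sc}), and (\ref{small}) gives
\[
\lim_{N\to\infty}\la\dot B\ra_s
=\frac\beta2\Big(\int h^2d\nu+\iint h[x,y]^2d\nu(x)d\nu(y)\Big)
\le\frac3{\ln R}.
\]
By (\ref{key}),
$\la B^2\ra_s\le\la\dot B\ra_s+s\la B^2\ra_s^{1/2}\la|\eta|^2\ra_s^{1/2}$.
Since $\la|\eta|^2\ra_s\to0$, we conclude that
\be\label{Bsmall}
\limsup_{N\to\infty}\la B^2\ra_s\le\frac3{\ln R}.
\ee

\medskip\noindent
{\it Second test function: $F=\phi(\theta)$.} Let $f$ be continuous on the
circle, with $|f|\le1$ and uniform mean $\bar f$. The function
$\phi(\theta)=\int_0^\theta(f-\bar f)$ is periodic, with $|\phi'|\le2$ and
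$|\phi|\le2\pi$. Equations (\ref{speed}) and (\ref{key}) give
\[
\big\la(f(\theta)-\bar f)(-\gamma+\mathrm{Im}\,\eta)\big\ra_s
=\big\la(B-s\,\mathrm{Re}\,\eta)\,\phi(\theta)\big\ra_s ,
\]
so that $\gamma|\la f(\theta)\ra_s-\bar f|
\le2\pi\la|B|\ra_s+(2+2\pi s)\la|\eta|\ra_s$. Hence, by (\ref{speed}) and
(\ref{Bsmall}),
\be\label{tv}
\limsup_{N\to\infty}\ \sup_f\big|\la f(\theta)\ra_s-\bar f\big|
\le\frac{2\pi}{\gamma}\sqrt{\frac3{\ln R}} .
\ee
The supremum is the total variation norm of the difference between the law of
$\theta$ and the uniform law. It does not depend on $R$. Letting $R\to\infty$
proves the Proposition, and with it the Theorem. \hfill$\square$

%************************************************************
\section{Complex Hermitian matrices: $\beta=2$}

Here $\rho(\lambda)=\sqrt{8\sigma^2-\lambda^2}/(4\pi\sigma^2)$, and
\[
\Gamma_d=2\pi\rho(\lambda)\sigma_1^2,\qquad
\Gamma_\off=2\pi\rho(\lambda)\sigma_2^2,\qquad
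\C_0=\frac{\lambda(\sigma_1^2+\sigma_2^2)}{2\sigma^2}.
\]
The Fourier transforms of $p_0$ and $p_2$ are $e^{-|x|}$ and $(1+|x|)e^{-|x|}$.
With $\Gamma=\Gamma_d+\Gamma_\off$, the limiting characteristic function of
$\C-\C_0$ is therefore
\[
(1+\Gamma_d|x|)e^{-\Gamma|x|}
=\frac{\Gamma_\off}{\Gamma}e^{-\Gamma|x|}
+\frac{\Gamma_d}{\Gamma}(1+\Gamma|x|)e^{-\Gamma|x|}.
\]
Inverting each term, we obtain for $|\lambda|<\sqrt8\,\sigma$
\be\label{gue}
{\cal P}(\C)=\frac1\pi\left\{\frac{\Gamma_\off}{(\C-\C_0)^2+\Gamma^2}
+\frac{2\Gamma_d\Gamma^2}{[(\C-\C_0)^2+\Gamma^2]^2}\right\}.
\ee
This is the final GUE formula of \cite{EF}. The centre is printed there as
$\C_0/2$, but the Fourier integral from which that formula is derived has
$\C_0$, in agreement with (\ref{gue}).

%************************************************************
\section{Real symmetric matrices: $\beta=1$}

Now $\rho(\lambda)=\sqrt{2\sigma^2-\lambda^2}/(\pi\sigma^2)$, and
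\[
\Gamma_d=\tfrac12\pi\rho(\lambda)\sigma_1^2,\qquad
\Gamma_\off=\pi\rho(\lambda)\sigma_2^2,\qquad
\C_0=\frac{\lambda(\sigma_1^2/2+\sigma_2^2)}{\sigma^2}.
\]
For $|\lambda|<\sqrt2\,\sigma$ and $\sigma_1,\sigma_2>0$ the Theorem gives
\be\label{goe}
{\cal P}(\C)=\frac1{2\pi}\int_{-\infty}^\infty
\frac{\Gamma_d^2}{(u^2+\Gamma_d^2)^{3/2}}\,
\frac{\Gamma_\off}{(\C-\C_0-u)^2+\Gamma_\off^2}\,du .
\ee
At $\lambda=0$ this is the final GOE formula of \cite{EF}. The width quoted
there, $\Gamma_d=\pi\rho\sigma_1^2$, corresponds to off-diagonal entries of
$J_p$ with variance $\sigma_1^2/N$. The density (\ref{dens}) gives them variance
$\sigma_1^2/(2N)$, which accounts for our factor $\frac12$.

%************************************************************
\section{Discussion}

In both symmetry classes the rescaled curvature $(\C-\C_0)/\Gamma_d$ converges,
for $\sigma_1>0$, to $\kappa_\beta+r\kappa_0$ with $r=\Gamma_\off/\Gamma_d$.
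This is the one-parameter crossover whose peak and tails are analysed in
\cite{EF}. The parameter $r$ is the same at all bulk energies.

The proof also explains the form of the two components. Each is the cotangent of
a phase which becomes uniform under the weight $|Z|^s$. A level is not repelled
by the other subsystem, so in that case $s=0$ and the Cauchy-Lorentz law results
for either $\beta$. Repulsion within its own subsystem supplies the factor
$|D|^\beta\propto|Z|^\beta|\sin\theta|^\beta$, and the Zakrzewski-Delande law is
the density $|\sin\theta|^\beta$ written in the variable $\cot\theta$. The
modulus of the GOE determinant, which is the main complication in
\cite{EF,FN}, needs no separate treatment.

In conclusion, the limiting curvature distribution of the Gaussian model
(\ref{model}) follows from the identity (\ref{key}) and two laws of large
numbers. No Grassmann variables, saddle points, orthogonal polynomials, local
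laws or limiting point processes are used. The argument concerns the limit only:
it does not reproduce the finite-$N$ integral representations which occur as
intermediate steps in \cite{EF}, and we claim no rate of convergence.

\end{document}
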